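# Random Features with Sign Weights: Critical Width and a Degree Ceiling for Sparse Covariance Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariance spike aligned with the labels helps a random feature model (RFM) learn nonlinear targets. With Gaussian weights, dimension $n$ and spike magnitude $\theta\asymp n^\beta$, any width much larger than $(n/\theta)^j$ suffices for degree $j$. We ask how much of this survives when the weights are signs. We assume a strongly aligned single-index target, no biases, and a non-polynomial activation without gaps in its Hermite expansion, such as ReLU, Softplus or tanh.

Let $\Delta_i$ be the energy of the spike outside its $i$ largest coordinates. For $0<\beta<2/3$, the critical width for degree $j$ is $n^j/(\Delta_0\cdots\Delta_{j-1})$ if $\Delta_{j-1}\to\infty$. If $\Delta_{j-1}\to0$, no width and no choice of signs suffices. An $s$-sparse spike therefore limits the degree to $s$.

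The exponent $2/3$ is sharp: for a fixed $s$-sparse spike with distinct magnitudes, the ceiling jumps there to $\lfloor3s/2\rfloor$. For every fixed sparse spike we find the limiting approximation error at all non-critical $\beta\in(0,1)$ and polynomial widths. Padé approximants bound the ceiling from above, and soliton Wronskians give examples within a factor of two.

## 1 Introduction

A random feature model (Rahimi & Recht, 2007) predicts a label by $\omega^T\sigma(Fx)$, where $F\in\mathbb R^{k\times n}$ is frozen. The readout is usually fitted to $m$ samples by ridge regression,
$$\hat\omega=\arg\min_\omega\ \frac1m\sum_{i=1}^m\big(y_i-\omega^T\sigma(Fx_i)\big)^2+\lambda\|\omega\|_2^2.\tag{1}$$
Its generalization error $\mathcal G$, like that of any other readout, is at least
$$\mathcal R(F):=\inf_\omega\ \mathbb E_{x,y}\big(y-\omega^T\sigma(Fx)\big)^2.\tag{2}$$

For isotropic inputs and $k\asymp m\asymp n$, the RFM behaves like a noisy linear model (Hu & Lu, 2023). Demir & Doğan (2024) study the spiked model
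$$x\sim\mathcal N(0,I_n+\theta\gamma\gamma^T),\qquad y=\sigma_*\!\left(\frac{\xi^Tx}{\sqrt{1+\theta\alpha^2}}\right),\qquad\alpha=\gamma^T\xi.\tag{3}$$
For $\theta\asymp n^\beta$ with $\beta<1/2$, they compare the RFM with a noisy polynomial model. The degree of that model is set by the correlations between the preactivations and the argument of $\sigma_*$. They identify strong input-label correlation as the reason an RFM can outperform linear models.

Their equivalence theorem goes in one direction: it says when high degrees can be discarded. A natural improvement would be a converse, saying that enough correlation or enough width delivers those degrees. For Gaussian weights this is true.

However, the mean square of these correlations depends only on the covariance of the rows of $F$. Their proof also conditions on $F$ and uses near-orthogonality and a norm bound, which random sign matrices satisfy too. This suggests the question:

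*"Do input-label correlation and width still determine the learnable degree when the weights are signs?"*

They do not. Order the coordinates so that $|\gamma_1|\ge|\gamma_2|\ge\cdots$, and define
$$\Delta_i:=\theta\sum_{q>i}\gamma_q^2,\qquad k_j:=\frac{n^j}{\Delta_0\Delta_1\cdots\Delta_{j-1}}\in(0,\infty].\tag{4}$$
Since $\Delta_0=\theta$, the first degree has its usual cost. Each further degree loses the use of one more coordinate of the spike.

Under the assumptions of Section 3, and for the degrees present in the activation, we prove the following.

1. **A ceiling at every width.** If $\Delta_s\to0$ and $\beta<1-1/(2d+1)$, no sign matrix learns any part of a degree above $ds$, even if the signs are chosen with knowledge of the target.
2. **The critical width.** For $\beta<2/3$ and any spike with $\Delta_{j-1}\to\infty$, random signs learn degree $j$ when $k\gg k_j$ and learn none of it when $k\ll k_j$.
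3. **Sharpness.** For fixed sparse spikes we determine the limiting error away from critical exponents. This shows that $2/3$ cannot be raised, and that $ds$ cannot be lowered in general by more than a factor of two.

## 2 Related Work

The closest result is due to Ghorbani et al. (2020). For spherical weights and a spiked subspace of growing dimension, they show that the RFM fits degree $j$ once the width passes the $j$-th power of an effective dimension. Ba et al. (2023) obtain corresponding spike thresholds for kernel ridge regression with one spike. Recent work gives quadratic equivalents for conjugate kernels (Cranston et al., 2026) and sharp kernel asymptotics under power-law anisotropy (Rizzi et al., 2026). Rotation-invariant weights and kernels cannot distinguish a sparse spike from a dense one, which is the distinction studied here.

Several results suggest that the law of the weights is unimportant. Limiting spectra of nonlinear feature matrices are universal in the proportional regime (Benigni & Péché, 2021). Ali et al. (2022) show that ternary weights preserve the asymptotic kernel spectrum for Gaussian mixtures. Our theorems show that such universality does not extend to the nonlinear gain from a growing spike.

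Standard lower bounds for fixed features compare the width with the size of a family of targets (Yehudai & Shamir, 2019; Kamath et al., 2020; Hsu, 2025). They become empty at large width. Our ceiling concerns one known target and allows all $2^n$ sign vectors.

We borrow several ideas. Conditioning on the spike is standard (Dandi et al., 2023), as is the near-orthogonality of high-degree components (Ghorbani et al., 2020). The number $J$ in Section 4.3 comes from a weighted version of the least interpolation space of de Boor & Ron (1990), an idea closely related to flat limits of kernels (Barthelmé & Usevich, 2021). The Wronskians of Appendix D come from the theory of Korteweg–de Vries solitons and their rational limits (Adler & Moser, 1978; Ablowitz & Satsuma, 1978).

## 3 Preliminaries

**Notations** Limits are taken as $n\to\infty$, and constants $C$ do not depend on $n$. We write $\|\cdot\|_p$ for $L^p$ norms of random variables and $\|\cdot\|$ for the Euclidean norm of a tensor. Let $G\sim\mathcal N(0,1)$, let $H_j$ be the probabilists' Hermite polynomials, and put
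$$\mu_j=\mathbb E[H_j(G)\sigma(G)],\qquad\tilde\mu_j=\mathbb E[H_j(G)\sigma_*(G)],\qquad r=\frac1{1-\beta}.$$
For $w\in\{\pm1\}^n$, let $g(w)=\gamma^Tw$. The Walsh monomials are $w_I=\prod_{q\in I}w_q$.

A *sign matrix* has rows $f_i=w_i/\sqrt{n+\theta}$ with $w_i\in\{\pm1\}^n$. It is a *random sign matrix* if the $w_i$ are independent and uniform and $k$ is at most polynomial in $n$. Its rows then have the same covariance as those of Demir & Doğan (2024). We write $\mathcal R_\infty$ for the infimum of (2) over all sign matrices of all widths.

**Assumptions** The following hold throughout.

- **(A.1)** The data follow (3), with deterministic unit vectors $\gamma,\xi$ that may depend on $n$.
- **(A.2)** $\theta\asymp n^\beta$ with $\beta\in(0,1)$, and $\theta\alpha^2\to\infty$. Without loss of generality $\alpha>0$.
- **(A.3)** The functions $\sigma,\sigma_*$ are fixed, measurable and bounded in absolute value by $C(1+|t|^K)$.
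- **(A.4)** Infinitely many $\mu_j$ are nonzero, and there are no gaps: $\mu_j=0$ implies $\mu_{j+2}=0$.

**Discussion of Assumptions** Condition (A.2) is the strongly correlated regime and includes every fixed $\alpha\ne0$. The label direction $\xi$ need not be sparse.

By (A.4), the space $\Pi_D=\operatorname{span}\{t^j:j\le D,\ \mu_j\ne0\}$ is also spanned by the corresponding Hermite polynomials. The squared Gaussian distance from $\sigma_*$ to $\Pi_D$ is therefore
$$\mathcal E(D):=\sum_{j>D\ \text{or}\ \mu_j=0}\frac{\tilde\mu_j^2}{j!}.$$
This is the error of a model that "learns degree $D$". The best affine predictor has error $\sum_{j\ge2}\tilde\mu_j^2/j!\le\mathcal E(1)$.

**Activation Functions** ReLU, Softplus and tanh satisfy (A.4). Indeed, each of $\tanh'$, $\mathrm{Softplus}''$ and $\mathrm{ReLU}''=\delta_0$ is an even finite measure $\phi$ with positive Fourier transform. Hence
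$$\frac{(-1)^i}{2\pi}\int t^{2i}e^{-t^2/2}\hat\phi(t)\,dt\ne0.$$
This number is $\mu_{2i+1}$ for tanh and $\mu_{2i+2}$ for the other two. Moreover tanh is odd, while the other two have $\mu_0>0$ and odd part $t/2$.

## 4 Main Results

Section 4.1 gives the ceiling and Section 4.2 the critical width. Sections 4.3 and 4.4 treat fixed sparse spikes at all $\beta<1$.

### 4.1 A Degree Ceiling at Every Width

**Theorem 1.** *Let $s,d\ge1$ be fixed integers. If $\Delta_s\to0$ and $\beta<1-\frac1{2d+1}$, then $\liminf\mathcal R_\infty\ge\mathcal E(ds)$.*

*Proof.* See Appendix B.

**Proof Approach** A neuron sees the spike through $\epsilon z\,g(w)$, where $z$ is standard normal and $\epsilon\approx\sqrt{\theta/n}$. To produce $z^j$, the readout must make $\sum_i\omega_ig(w_i)^j$ of order $\epsilon^{-j}$. On the cube, high powers of $g$ reduce to simpler functions. For a 2-sparse spike, for example,
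$$g^3=3g-2(\gamma_1^3w_1+\gamma_2^3w_2),\qquad w\in\{\pm1\}^2.$$
Producing $z^3$ then forces a linear term in the input noise of size $\epsilon^{-3}n^{-1/2}$, which diverges when $\beta<2/3$. Padé approximants of the exponential supply such identities for every $s$ and $d$.

### 4.2 The Critical Width for an Arbitrary Spike Direction

**Theorem 2.** *Let $F$ be a random sign matrix and let $j\ge1$ be fixed.*

- *(i) If $\beta<2/3$ and $k/k_j\to0$, then $\mathcal R(F)\ge\mathcal E(j-1)-o_{\mathbb P}(1)$.*
- *(ii) If $\Delta_{j-1}\to\infty$ and $k/k_j\to\infty$, then $\mathcal R(F)\le\mathcal E(j)+o_{\mathbb P}(1)$.*

*Proof.* See Appendix B for (i) and Appendix C for (ii).

If $\gamma$ stays a constant distance from all $(j-1)$-sparse vectors, then $k_j\asymp(n/\theta)^j$, so signs achieve the Gaussian rate. At the other extreme, suppose that $\beta<2/3$, $\Delta_{s-1}\to\infty$ and $\Delta_s\to0$. Theorems 1 and 2 then give $\mathcal R_\infty\to\mathcal E(s)$.

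### 4.3 The Exact Error for a Fixed Sparse Spike

In this section and the next, $\gamma=(\gamma_1,\dots,\gamma_s,0,\dots,0)$, with nonzero entries that do not depend on $n$. Let $N\le2^s$ be the number of values of $g$. Call $j$ *reducible* if, as functions on $\{\pm1\}^s$,
$$g^j\in\operatorname{span}\{g^aw_I:\ a+r|I|<j\}.\tag{5}$$
Zero is irreducible and $N$ is reducible. If $j$ is reducible, multiplying by $g$ shows that $j+1$ is too. Let $J(r)$ be the largest irreducible integer. It is nondecreasing in $r$ and has finitely many jumps.

**Theorem 3.** *For a fixed sparse spike, the following hold.*

- *(i) $\liminf\mathcal R_\infty\ge\mathcal E(J(r))$.*
- *(ii) Suppose that $r$ is not a jump of $J$. Let $F$ be a random sign matrix with $k\asymp n^\kappa$, where $\kappa>0$ and $\kappa r\notin\{1,\dots,J(r)\}$. Then*
$$\mathcal R(F)\xrightarrow{\ \mathbb P\ }\mathcal E\big(\min\{J(r),\lfloor\kappa r\rfloor\}\big).$$

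*In particular, $\mathcal R_\infty\to\mathcal E(J(r))$ away from the jumps.*

*Proof.* See Appendices B and C.

### 4.4 Beyond the Exponent 2/3

**Theorem 4.** *For a fixed $s$-sparse spike and $r>1$, the following hold.*

- *(i) If $r<2d+1$ for an integer $d$, then $s\le J(r)\le\min\{ds,N-1\}$.*
- *(ii) If $r\ge2$, then $J(r)\le s+(r-2)\lfloor s/2\rfloor$.*
- *(iii) Split the support into blocks of sizes $d_t\le(r+1)/2$, and suppose that the $|\gamma_q|$ are distinct within each block. Then $J(r)\ge\sum_td_t(d_t+1)/2$.*

*Proof.* See Appendix D.

If all magnitudes are equal, then $N=s+1$, so $J=s$ for every $\beta<1$. If they are all distinct, then
$$J=s\quad\text{for }r<3,\qquad\qquad J=\lfloor3s/2\rfloor\quad\text{for }3\le r<3+2/s.$$
Thus Theorem 1 with $d=1$ and Theorem 2(i) both fail for $\beta>2/3$. If in addition $d$ divides $s$, then
$$\frac{d+1}2\,s\le J\le ds\qquad\text{for }2d-1\le r<2d+1.$$

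For example, take $s=3$ and $N=8$. Odd functions on the cube are spanned by $g^3$ and linear forms. Hence 5 is reducible for $r<5$, and 7 is reducible for $r<7$. For $r\ge7$, 7 is irreducible because $g$ has eight values. Together with Theorem 4, this shows that the ceiling takes the values $3,4,6,7$, with jumps at $\beta=2/3,\ 4/5,\ 6/7$.

## 5 Equal Input-Label Correlation Gives Different Errors

The next proposition records the Gaussian baseline, which is the analogue of Ghorbani et al. (2020) for model (3). It also connects our upper bounds with training.

**Proposition 5.**

- *(i) Let the rows of $F$ be independent $\mathcal N(0,I_n/(n+\theta))$, with $k$ at most polynomial in $n$ and $k(\theta/n)^j\to\infty$. Then $\mathcal R(F)\le\mathcal E(j)+o_{\mathbb P}(1)$.*
- *(ii) Suppose that the error $\mathcal E$ in part (i), Theorem 2(ii) or Theorem 3(ii) is zero. Then ridge regression (1), with $m\asymp k$ and any fixed $\lambda>0$, satisfies $\mathbb E\,\mathcal G\to0$.*

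*Proof.* See Appendix E.

Take $\sigma=\tanh$, $\xi=\gamma$ and $\sigma_*(t)=t+H_3(t)/\sqrt6$. The best affine predictor has error 1. The table shows the limit of $\mathcal R(F)$. Within a column, all rows have the same input spectrum and the same $\|\mathbb E[xy]\|$.

| Weights | Spike $\gamma$ | $\beta<2/3$, $k\asymp n^3$ | $\beta>2/3$, $k\asymp n$ |
|---|---|---|---|
| Gaussian | any | 0 | 0 |
| Signs | $(1,1,1,0,\dots)/\sqrt3$ | 0 | 0 |
| Signs | $(4,3,0,\dots)/5$ | 1 | 0 |
| Signs | $(1,1,0,\dots)/\sqrt2$ | 1 | 1 |

Ridge regression attains every 0. Every 1 remains a lower bound at unlimited width and sample size.

Theorem 2 also says when sign features outperform linear models at $k\asymp n$. Take ReLU or Softplus, $\beta<2/3$ and $\tilde\mu_2\ne0$. The best readout gains a constant over every affine predictor if $\theta^2(1-\|\gamma\|_\infty^2)/n\to\infty$. Its gain vanishes if this ratio tends to zero.

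## 6 Conclusion

For sign weights, the nonlinear gain from a spike depends on how its energy is spread over coordinates. Correlation and width alone therefore cannot give a converse to noisy polynomial equivalence that covers both Gaussian and sign weights.

Our lower bounds use the absence of biases and the common scale of the weights. We have not treated the boundary cases $\Delta_s\asymp1$ and $k\asymp k_j$. For $\beta>2/3$, (5) determines the ceiling away from its jumps, but our general closed-form bounds differ by up to a factor of two.

## A Conditioning on the Spike

Write $x=\sqrt\theta\,z\gamma+u$, with $z\sim\mathcal N(0,1)$ and $u\sim\mathcal N(0,I_n)$ independent. The argument of $\sigma_*$ in (3) is standard normal, and its correlation with $z$ tends to 1. The Hermite expansion of $\sigma_*$ then gives $\|y-\sigma_*(z)\|_2\to0$. Root mean square errors change by at most this amount, so we take $y=\sigma_*(z)$ when bounding them.

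Put $\epsilon^2=\theta/(n+\theta)$ and $v=1-\epsilon^2$. Then $n^{-1/2}\asymp\epsilon^r$ and
$$f_i^Tx=\epsilon z\,g(w_i)+\sqrt v\;w_i^Tu/\sqrt n.$$

The smoothed activation $\bar\sigma(t)=\mathbb E\,\sigma(t+\sqrt vG)$ has derivatives
$$\bar\sigma^{(l)}(t)=v^{-l/2}\,\mathbb E[H_l(G)\sigma(t+\sqrt vG)].$$
Thus $|\bar\sigma^{(l)}(t)|\le C_l(1+|t|^K)$, and $\bar\mu_l:=\bar\sigma^{(l)}(0)\to\mu_l$. If $\mu_l=0$, then $\bar\mu_l=0$ exactly. This is because, by (A.4), the part of $\sigma$ with the parity of $l$ is a polynomial of degree below $l$.

For a predictor $h=\omega^T\sigma(Fx)$, define the tensors
$$M_l(z)=n^{-l/2}\sum_i\omega_i\,\bar\sigma^{(l)}\big(\epsilon zg(w_i)\big)\,w_i^{\otimes l},\qquad T_{a,l}=\epsilon^an^{-l/2}\sum_i\omega_i\,g(w_i)^a\,w_i^{\otimes l}.$$
Expanding in Hermite polynomials of $u$ gives
$$\mathbb E[h\mid z]=M_0(z),\qquad\mathbb E[h^2\mid z]=\sum_{l\ge0}\frac{v^l}{l!}\|M_l(z)\|^2.\tag{6}$$
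Each entry of $v^{l/2}M_l$ equals $\mathbb E[hH(u)\mid z]$ for the corresponding multivariate Hermite polynomial $H$. For fixed $l$ and $L$, Taylor's theorem gives
$$M_l(z)=\sum_{a<L}\frac{\bar\mu_{a+l}}{a!}T_{a,l}\,z^a+R_l(z),\qquad\big(\mathbb E\|R_l\|^2\big)^{1/2}\le C\epsilon^L\sum_i|\omega_i|\big(1+|g(w_i)|\big)^{L+K}.\tag{7}$$

## B Proofs of the Lower Bounds

We consider sequences of predictors in two settings.

- **(a)** $F$ is a random sign matrix and $\|h\|_2\le C$. We work on the event that $|g(w_i)|\le\log n$ for all $i$ and $|w_i^Tw_{i'}|\le n^{3/4}$ for all $i\ne i'$. Its probability tends to 1 by Hoeffding's inequality.
- **(b)** $\gamma$ is supported on the first $s$ coordinates, $F$ is any sign matrix, and $\|h\|_p\le C$ for a fixed $p>1$. Here all tensors are restricted to those $s$ coordinates.

**Lemma 6.** *In either setting, for every sufficiently large fixed $L$, we have $\|R_0\|_2\to0$, and $\|T_{a,l}\|=O(1)$ for all $a,l<L$ with $\mu_{a+l}\ne0$. In setting (a), also $\|\omega\|_2=O(1)$.*

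*Proof.* (a) Fix $l$ with $\mu_l\ne0$ and $kn^{-l/4}\le1/2$. By diagonal dominance, the Gram matrix of the unit tensors $n^{-l/2}w_i^{\otimes l}$ is at least $I/2$. Since $\epsilon\log n\to0$, for large $n$,
$$\mathbb E\|M_l\|^2\ge\tfrac12\sum_i\omega_i^2\,\mathbb E\,\bar\sigma^{(l)}\big(\epsilon zg(w_i)\big)^2\ge\tfrac14\mu_l^2\|\omega\|_2^2.$$
By (6), $\|\omega\|_2=O(1)$.

The remainders in (7) are now at most $C\epsilon^L\sqrt k\,(1+\log n)^{L+K}$, which tends to zero for large $L$. By (6), the polynomials in (7) are bounded in $L^2$. All norms on polynomials of degree below $L$ are equivalent. Applying this to each entry and summing squares bounds $\|\bar\mu_{a+l}T_{a,l}\|$.

(b) The functions $(h(x)\pm h(-x))/2$ are also bounded in $L^p$. We may therefore treat the even and odd parts of $\sigma$ separately, and assume that $\sigma$ has one parity. By Hölder's inequality, every entry of $M_l$ is bounded in $L^1$. If $\sigma$ is a polynomial, the remainders vanish for large $L$, and norm equivalence finishes the proof.

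Otherwise (A.4) shows that all $\mu_i$ of that parity are nonzero. For $w\in\{\pm1\}^s$, let $\psi(w)$ be the sum of the $\omega_i$ over rows that begin with $w$. The restricted tensors depend only on $\psi$. Replace $\psi$ by its part with the parity of $\sigma$. This changes neither $M_l$ nor the $T_{a,l}$ with $a+l$ of that parity.

Take $L>s$, and let $B$ be the largest norm of these $T_{a,l}$ over $a,l<L$. Up to the factor $2^s$, each nonzero Walsh coefficient of $\psi$ is an entry of one of these tensors $T_{0,l}$, with $l\le s$, multiplied by $n^{l/2}$. Hence $\sum_w|\psi(w)|\le Cn^{s/2}B$.

Applying (7) to $\psi$, the remainders are at most $C\epsilon^Ln^{s/2}B$, which is $o(1)B$ for $L>rs$. Norm equivalence gives $B\le C+o(1)B$. So $B=O(1)$, and the remainders tend to zero. ∎

Call $g^a\langle A,w^{\otimes l}\rangle$ a *lower term for $j$* if
$$a+rl<j,\qquad a+l\equiv j\pmod 2,\qquad\|A\|=O(1).$$
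In setting (b), we also require $A$ to be supported on the first $s$ coordinates.

**Lemma 7.** *Take $L$ as in Lemma 6.*

- *(i) Let $j<L$ and $\mu_j\ne0$. If $g^j$ equals a function $Q$ plus a bounded number of lower terms for $j$, then $T_{j,0}=\epsilon^j\sum_i\omega_iQ(w_i)+o(1)$.*
- *(ii) If $T_{j,0}\to0$ for all $D<j<L$ with $\mu_j\ne0$, then the $L^2$ distance from $M_0$ to $\Pi_D$ tends to zero. Consequently $\mathbb E(\sigma_*(z)-h)^2\ge\mathcal E(D)-o(1)$.*

*Proof.* A lower term has $a+l<j$, with the same parity as $j$. Thus $\mu_{a+l}\ne0$ by (A.4). By Lemma 6, its contribution to $T_{j,0}$ is
$$\epsilon^{j-a}n^{l/2}\langle A,T_{a,l}\rangle=O(\epsilon^{\,j-a-rl})=o(1).$$
Part (ii) follows from (7) with $l=0$ and Jensen's inequality. ∎

The diagonal Padé approximant of the exponential (Baker & Graves-Morris, 1996) states that
$$P_d(t)=\sum_{i=0}^d\frac{(2d-i)!\,d!}{(2d)!\,i!\,(d-i)!}(2t)^i\qquad\text{satisfies}\qquad\frac{P_d(t)}{P_d(-t)}=e^{2t}+O(t^{2d+1}).$$
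In particular $P_1(t)=1+t$. Let $Q_{d,j}(w)$ be the coefficient of $\tau^j$ in $\prod_qP_d(\tau\gamma_qw_q)$.

**Lemma 8.** *If $r<2d+1$, then $g^j$ equals $j!\,Q_{d,j}$ plus a bounded number of lower terms for $j$. These involve only the support of $\gamma$, and the bounds are uniform over unit vectors $\gamma$.*

*Proof.* The odd part of $\log P_d(t)$ is $t+O(t^{2d+1})$. So $\log P_d(t)=t+\sum_{i\ge2}c_it^i$, where $c_i=0$ for odd $i<2d+1$. With $S_i=\sum_q(\gamma_qw_q)^i$,
$$\prod_qP_d(\tau\gamma_qw_q)=\exp\Big(\tau g+\sum_{i\ge2}c_i\tau^iS_i\Big).$$
Since $w_q^2=1$, each $S_i$ with $i$ even is a constant in $[0,1]$. Each $S_i$ with $i$ odd is a linear form whose coefficient vector has norm at most 1.

The coefficient of $\tau^j$ on the right is $g^j/j!$ plus bounded multiples of products of $g^a$ with $l$ such linear forms. In each product, $a<j$, $a+(2d+1)l\le j$ and $a+l\equiv j\pmod2$. Since $r<2d+1$, we get $a+rl<j$. ∎

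*Proof of Theorem 1.* Let $h$ be an optimal predictor, so that $\|h\|_2\le\|\sigma_*\|_2$. Let $\gamma'$ be the normalized restriction of $\gamma$ to its first $s$ coordinates. Then $\delta^2:=\theta\|\gamma-\gamma'\|^2\le2\Delta_s\to0$.

Let $P$ and $P'$ be the laws of $(z,x)$ under $\gamma$ and $\gamma'$. For every fixed $b>1$,
$$\mathbb E_P(dP'/dP)^b=\mathbb E\,e^{b(b-1)\delta^2z^2/2}\to1.$$
For fixed $p\in(1,2)$, Hölder's inequality gives
$$\|\sigma_*(z)-h\|_{L^p(P')}\le(1+o(1))\sqrt{\mathcal R_\infty}.$$

So setting (b) holds under $P'$. The hypothesis on $\beta$ says that $r<2d+1$. For the $s$-sparse vector $\gamma'$, we have $Q_{d,j}=0$ whenever $j>ds$. By Lemmas 7 and 8, $\mathbb E_{P'}[h\mid z]$ is within $o(1)$ of $\Pi_{ds}$.

Let $\chi$ be $\sigma_*$ minus its projection on $\Pi_{ds}$. Then
$$\|\chi\|_2^2+o(1)=\mathbb E_{P'}\big[(\sigma_*(z)-h)\chi(z)\big]\le(1+o(1))\sqrt{\mathcal R_\infty}\;\|\chi\|_{p/(p-1)}.$$
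Let $n\to\infty$ and then $p\uparrow2$. Since $\chi$ has all moments and $\|\chi\|_2^2=\mathcal E(ds)$, the theorem follows. ∎

*Proof of Theorem 2(i).* The optimal predictor is in setting (a). Fix $j'\ge j$. For large $n$ we have $k_{j'}\ge k_j$, because $\Delta_i\le\theta\le n$. Orthogonality of the Walsh monomials gives
$$\mathbb E\,Q_{1,j'}^2=\sum_{q_1<\dots<q_{j'}}\gamma_{q_1}^2\cdots\gamma_{q_{j'}}^2\le\prod_{i<j'}\frac{\Delta_i}\theta,$$
where we used $q_i\ge i$.

Thus $\epsilon^{2j'}\sum_iQ_{1,j'}(w_i)^2$ has mean at most $k/k_{j'}\to0$. Since $\|\omega\|_2=O(1)$, Cauchy–Schwarz gives $\epsilon^{j'}\sum_i\omega_iQ_{1,j'}(w_i)\to0$ in probability. Now apply Lemma 8 with $d=1$ and Lemma 7 with $D=j-1$. ∎

*Proof of the lower bounds in Theorem 3.* Let $j>J(r)$. In the expansion (5), keep only the terms that have the parity of $g^j$ under $w\mapsto-w$. This writes $g^j$ as a sum of lower terms. Lemma 7 in setting (b) gives part (i).

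In setting (a), $g$ is bounded, so $|T_{j,0}|\le C\epsilon^j\sqrt k\,\|\omega\|_2\to0$ for $j>\kappa r$. Lemma 7(ii) gives $\mathcal R(F)\ge\mathcal E(\lfloor\kappa r\rfloor)-o_{\mathbb P}(1)$. With part (i), this is the lower bound in part (ii). ∎

## C Construction of the Readouts

Here $w,w'$ are independent and uniform on the cube, and $\rho=w^Tw'/n$. We use hypercontractivity: $\|\phi\|_p\le C\|\phi\|_2$ for fixed $p$ and functions $\phi$ of bounded degree (O'Donnell, 2014, Chapter 9).

**Lemma 9.** *Fix $b$ and $l$. If all Walsh monomials of $\phi$ have degree at least $b$, then*
$$\big\|n^{-l/2}\,\mathbb E[\phi\,w^{\otimes l}]\big\|\le Cn^{-b/2}\|\phi\|_2.$$
*For $l\ge1$, the bound with $b=1$ holds for every $\phi$.*

*Proof.* Write $\rho^l=\sum_I\nu_{|I|}w_Iw'_I$. Here $\nu_i\ge0$, $\nu_i=0$ for $i>l$, and $\sum_i\binom ni\nu_i=1$. So $\nu_i\le Cn^{-i}$. For $l\ge1$ we also have $\nu_0=\mathbb E\rho^l\le1/n$. The square of the left side equals
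$$\mathbb E[\phi(w)\phi(w')\rho^l]=\sum_I\nu_{|I|}\hat\phi(I)^2,$$
which gives both claims. ∎

**Lemma 10.** *Let $F$ be a random sign matrix. Let $\psi=\psi_n$ have bounded degree and satisfy $\|\psi\|_2^2/k\to0$. Put $\bar T_{a,l}=\epsilon^an^{-l/2}\,\mathbb E[\psi g^aw^{\otimes l}]$. Suppose that $\bar T_{j,0}\to j!$ and that $\|\bar T_{a,l}\|\to0$ for every other fixed $(a,l)$. Then the readout $\omega_i=\psi(w_i)/k$ satisfies*
$$\mathbb E_F\|h-\mu_jz^j\|_2^2\to0,\qquad\mathbb E_F\|\omega\|_2^2\to0.\tag{8}$$

*Proof.* We have $\mathbb E\|\omega\|_2^2=\|\psi\|_2^2/k$. The predictor is an average of $k$ independent terms, so
$$\mathbb E_F\|h-\bar h\|_2^2\le C\|\psi\|_4^2/k\to0,\qquad\text{where }\bar h=\mathbb E_Fh.$$

The function $\bar h$ is itself a predictor, with all $2^n$ rows and readout $2^{-n}\psi$. Its tensors $T_{a,l}$ are the $\bar T_{a,l}$. Let $V(w,z)=\mathbb E[\sigma(f^Tx)^2\mid w,z]$, where $f=w/\sqrt{n+\theta}$. This variable has bounded moments of every order. Cauchy–Schwarz in $l$, followed by Hölder's inequality, gives
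$$\sum_{l\ge l_0}\frac{v^l}{l!}\mathbb E\|M_l\|^2\le\mathbb E\Big[|\psi(w)\psi(w')|\,|\rho|^{l_0}\sqrt{V(w,z)V(w',z)}\Big]\le C\|\psi\|_2^2\,n^{-l_0/2}.$$
Since $\|\psi\|_2$ is at most polynomial in $n$, this tends to zero for a large fixed $l_0$.

For $l<l_0$, the remainder in (7) is at most $C\epsilon^L\|\psi\|_2$, which tends to zero for large $L$. Hence $M_0\to\mu_jz^j$ and $M_l\to0$ in $L^2$ for $1\le l<l_0$. Identity (6) completes the proof. ∎

Suppose that (8) holds for every degree $j\le D$. A fixed linear combination of these readouts then approximates the projection of $\sigma_*$ on $\Pi_D$, and so $\mathcal R(F)\le\mathcal E(D)+o_{\mathbb P}(1)$. For $j=0$, the choice $\psi=1$ works by Lemma 9.

*Proof of Theorem 2(ii).* The hypotheses for $j$ imply those for smaller degrees, so it suffices to prove (8) for $j$. For $1\le t\le j$, let
$$g_t=\sum_{q\equiv t\ (\mathrm{mod}\ j)}\gamma_qw_q,\qquad\delta_t=\|g_t\|_2.$$
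The $g_t$ are independent and sum to $g$. Since the coordinates are sorted, $\theta\delta_t^2\ge\Delta_{t-1}/j$. In particular $\sqrt n\,\epsilon\delta_t\to\infty$. Set
$$\psi=\prod_{t=1}^j\frac{g_t}{\epsilon\delta_t^2},\qquad\text{so that}\qquad\|\psi\|_2^2=\prod_t(\epsilon\delta_t)^{-2}\le Ck_j.$$

Expand $g^a$ into monomials $\prod_tg_t^{a_t}$. The function $\epsilon^a\psi\prod_tg_t^{a_t}$ has $L^2$ norm at most $C\prod_t(\epsilon\delta_t)^{a_t-1}$. Its Walsh monomials have degree at least $\#\{t:a_t=0\}$. By Lemma 9, its contribution to $\bar T_{a,l}$ has norm at most
$$C\prod_{t:\,a_t=0}(\sqrt n\,\epsilon\delta_t)^{-1}\prod_{t:\,a_t\ge2}(\epsilon\delta_t)^{a_t-1}.$$
This tends to zero unless every $a_t=1$.

In that remaining case, $a=j$ and the multinomial coefficient is $j!$. The contribution is exactly $j!$ for $l=0$, and it is $O(n^{-1/2})$ for $l\ge1$. Lemma 10 now gives (8). ∎

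*Proof of the upper bound in Theorem 3(ii).* Let $j\le\min\{J(r),\lfloor\kappa r\rfloor\}$. Then $j<\kappa r$, so $k\epsilon^{2j}\to\infty$.

Since $r$ is not a jump, $j$ is irreducible for some $r'\in(1,r)$. Hence there is a fixed function $\psi_0$ on $\{\pm1\}^s$ with
$$\mathbb E[\psi_0g^j]=j!,\qquad\mathbb E[\psi_0g^aw_I]=0\quad\text{whenever }a+r'|I|<j.$$
Take $\psi=\epsilon^{-j}\psi_0$, so that $\bar T_{j,0}=j!$. Lemma 9 bounds the other tensors.

- For $a<j$, the Walsh monomials of $\psi_0g^a$ have degree at least $b=\lceil(j-a)/r'\rceil$. So $\|\bar T_{a,l}\|=O(\epsilon^{a-j+rb})\to0$.
- For $a=j$ and $l\ge1$, we have $\|\bar T_{a,l}\|=O(n^{-1/2})$.
- For $a>j$, we have $\|\bar T_{a,l}\|=O(\epsilon)$.

Lemma 10 gives (8). Taking $\kappa$ large gives the last claim of the theorem. ∎

## D Bounds on the Ceiling

We prove the three parts of Theorem 4.

**Part (i).** We already know that $J\le N-1$. For $j>ds$ we have $Q_{d,j}=0$, so Lemma 8 shows that $j$ is reducible. The bound $J\ge s$ is part (iii) with blocks of size one.

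**Part (ii).** For $|I|=b<s/2$,
$$g^{s-2b}w_I=(s-2b)!\sum_{I'\supset I,\ |I'|=s-b}\Big(\prod_{q\in I'\setminus I}\gamma_q\Big)w_{I'}+\text{terms of lower degree}.$$
The inclusion matrix between the $b$-subsets and the $(s-b)$-subsets of an $s$-set is invertible over $\mathbb R$ (Gottlieb, 1966). The matrix above differs from it by nonzero row and column scalings.

By induction on the degree, every function on the cube is therefore a combination of terms $g^aw_I$ with $a+2|I|\le s$. Each such term has $a+r|I|\le s+(r-2)\lfloor s/2\rfloor$. Every larger $j$ is reducible.

**Part (iii).** For a function $\psi$ on the cube, put
$$\Psi_I(\tau)=\sum_w\psi(w)\,w_I\,e^{\tau g(w)}.$$
Suppose that $\Psi_\emptyset$ vanishes at $0$ to order exactly $j$, and that each $\Psi_I$ vanishes to order at least $j-r|I|$. Then $\psi$ is orthogonal to the span in (5) but not to $g^j$, so $j$ is irreducible.

For a product of functions on disjoint blocks, the $\Psi_I$ multiply and their orders add. It thus suffices to treat one block, of size $d\le(r+1)/2$, with $j=d(d+1)/2$.

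Choose
$$\psi(w)=2^{-d}\prod_qw_q\prod_{q<q'}(\gamma_{q'}w_{q'}-\gamma_qw_q).$$
By the Vandermonde formula and multilinearity of the determinant, $\Psi_I$ is the Wronskian of the functions $\cosh(\gamma_q\tau)$ for $q\in I$ and $\sinh(\gamma_q\tau)$ for $q\notin I$.

Let $b=|I|$. The $\gamma_q^2$ are distinct and nonzero. Hence the span of the hyperbolic cosines has a basis that vanishes to the exact orders $0,2,\dots,2b-2$. The span of the hyperbolic sines has one with exact orders $1,3,\dots,2(d-b)-1$.

The Wronskian of $d$ functions with distinct vanishing orders vanishes to order exactly their sum minus $\binom d2$. So $\Psi_I$ has order
$$b(b-1)+(d-b)^2-\binom d2=\frac{d(d+1)}2-(2d+1)b+2b^2\ \ge\ \frac{d(d+1)}2-(2d-1)b,$$
with equality at $b=0$. Since $r\ge2d-1$, the required conditions hold. ∎

## E Gaussian Weights and Ridge Regression

*Proof of Proposition 5(i).* Write $f_i=w_i/\sqrt{n+\theta}$, with $w_i$ now standard Gaussian, and take $\omega_i=H_j(\gamma^Tw_i)/(k\epsilon^j)$. Both $\mathbb E\|\omega\|_2^2$ and $\mathbb E_F\|h-\mathbb E_Fh\|_2^2$ are $O(1/(k\epsilon^{2j}))$. Conditioning on $w_i^Tx$ gives
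$$\mathbb E_Fh=\Big(\frac{\gamma^Tx}{\epsilon\|x\|}\Big)^j\,\mathbb E_G\Big[H_j(G)\,\sigma\Big(\frac{\|x\|\,G}{\sqrt{n+\theta}}\Big)\Big].$$
The two factors converge in probability to $z^j$ and $\mu_j$, and each of their fixed moments is eventually bounded. So (8) holds for $j$, and likewise for smaller degrees. ∎

*Proof of Proposition 5(ii).* By (8), there is a readout $\omega^*$, independent of the samples, whose expected error and expected squared norm tend to zero. We use a leave-one-out argument in the manner of Zhang (2003).

Draw $m+1$ samples and put $\phi_a=\sigma(Fx_a)$. Define
$$W=\frac1{m+1}\min_\omega\Big\{\sum_{a=1}^{m+1}(y_a-\omega^T\phi_a)^2+m\lambda\|\omega\|_2^2\Big\},\qquad B=1+\max_a\frac{\|\phi_a\|^2}{m\lambda}.$$
Deleting one sample gives the estimator (1). By the Sherman–Morrison formula, the deletion multiplies the residual at that sample by at most $B$. Exchangeability gives $\mathbb E\,\mathcal G\le\mathbb E[B^2W]$.

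Substituting $\omega^*$ shows that $\mathbb EW\to0$. Substituting $0$ shows that $W$ has bounded moments of every order. Hence $\mathbb EW^2\to0$, and it remains to bound $\mathbb EB^4$.

Given $x_a$, the quantity $\|\phi_a\|^2/k$ is an average of independent terms with mean at most $C(1+\|x_a\|^2/n)^K$. Its deviation from that mean has unconditional fourth moment $O(k^{-2})$. Since $m\asymp k$, the maximum of the $m+1$ deviations is bounded in $L^4$.

Finally, $\|x_a\|^2/n-1$ has $L^p$ norm $O(\theta/n+n^{-1/2})$ for every fixed $p$, and $m$ is polynomial in $n$. So $\max_a\|x_a\|^2/n$ has bounded moments of every order. Thus $\mathbb EB^4=O(1)$, and Cauchy–Schwarz gives $\mathbb E\,\mathcal G\to0$. ∎
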